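# Poisson-Minibatching Preserves the Spectral Gap of Gibbs Sampling but Not Its Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson-minibatching Gibbs sampler of Zhang and De Sa reads about $\lambda$ factors per iteration. When $\lambda=\Theta(L^2)$, where $L$ is the local maximum energy, its spectral gap is within a constant factor of that of plain Gibbs sampling. We show that the same is not true of its mixing time. For every fixed ratio $\lambda/L^2\ge1$ and every $\delta>0$, we construct Ising models on $n$ variables, with bounded degree and bounded couplings, on which Poisson-Gibbs mixes $n^{1-\delta}$ times more slowly than plain Gibbs. The slowdown on such models can never exceed $O(n)$. The construction also answers a question of Ding and Peres: changing the update rates of Glauber dynamics by one percent can multiply its mixing time by $n^{1-\delta}$. On general factor graphs we show that the worst-case slowdown is $\Theta(1+L^4H/\lambda^2)$, where $H=\log(1/\pi_{\min})$.

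## 1 Introduction

Poisson-minibatching Gibbs (Poisson-Gibbs) [1] updates a variable using a random, state-dependent subset of its factors. It has the correct stationary distribution, and its spectral gap is at least $\exp(-4L^2/\lambda)$ times that of plain Gibbs sampling. This leads to the recipe $\lambda=\Theta(L^2)$, which does not depend on the size of the model.

The spectral gap controls a chain that is already near equilibrium. A user also needs to know how long the chain takes to get there. *If plain Gibbs sampling forgets its initial state in $t$ steps, does Poisson-Gibbs forget it in $O(t)$ steps?*

Existing analyses leave this open. Work on exact minibatched MCMC compares spectral gaps and asymptotic variances [1–4]. Work on general inexact Gibbs updates compares gaps [5] or conductances [6], or proves entropy contraction under log-concavity [7]. For an arbitrary target, a gap comparison bounds the ratio of mixing times only by $O(H)$, where $H=\log(1/\pi_{\min})$ grows at least linearly in the number of variables.

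For random walks on specially built graphs, such a loss is known to be real. Ding and Peres [8] showed that bounded changes of edge weights can change the order of the mixing time, and Hermon and Peres [9] attained the optimal factor. There are further instability results for Cayley graphs [10] and quantum dynamics [11]. However, a Gibbs sampler on a bounded-degree model has only $O(n)$ parameters for its $2^n$ states, so its state graph cannot be designed freely. Ding and Peres asked whether Glauber dynamics for spin systems is robust under bounded perturbations of the update rates [8, Question 2]. To our knowledge this has remained open.

Our contributions, summarized in Table 1, are as follows:

- We show that with $\lambda=\Theta(L^2)$, Poisson-Gibbs can mix $n^{1-\delta}$ times more slowly than plain Gibbs on an Ising model with bounded degree and couplings.
- We answer the question of Ding and Peres in the negative, with the same nearly optimal factor.
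- We determine the worst-case slowdown on general factor graphs for every $\lambda\ge L^2$. Preserving the mixing time takes $\lambda=\Theta(L^2\sqrt H)$, or else $\Theta(\log H)$ repetitions of each update at $\lambda=L^2$.

| Models | Sampler | Worst-case ratio of mixing times |
|---|---|---|
| Any | Poisson-Gibbs, $\lambda\ge L^2$ | $O(H)$, from the gap bound [1] |
| Ising, bounded degree and $L$ | Poisson-Gibbs, $\lambda=CL^2$ | between $n^{1-\delta}$ and $O(n)$ |
| Ising, bounded degree and $L$ | Gibbs with perturbed rates | between $n^{1-\delta}$ and $O(n)$ |
| Any | Poisson-Gibbs, $\lambda\ge L^2$ | $\Theta(1+L^4H/\lambda^2)$ |

*Table 1: Slowdown relative to plain Gibbs sampling. In every row the spectral gaps agree up to a constant factor.*

### 1.1 Preliminaries and Definitions

We use the notation of [1]. A factor graph on $n$ variables with $D$ values each defines $\pi\propto e^{U}$, where $U=\sum_\phi\phi$ and each factor has minimum $0$ and maximum $M_\phi$. The set $A[i]$ contains the factors that depend on variable $i$. We write
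$$L=\max_i\sum_{\phi\in A[i]}M_\phi,\qquad \varepsilon=\frac{L^2}{\lambda},\qquad H=\log\frac1{\min_x\pi(x)}\le n(L+\log D).$$

An *Ising model* has $x\in\{0,1\}^n$ and the standard factorization. There is one factor per edge, a multiple of $\mathbf 1\{x_i=x_k\}$ or $\mathbf 1\{x_i\ne x_k\}$, and one per vertex, a multiple of $x_i$ or $1-x_i$.

Plain Gibbs sampling has kernel $G=\frac1n\sum_iG_i$, where $G_i$ resamples $x_i$ from its conditional distribution. Poisson-Gibbs has kernel $T=\frac1n\sum_iT_i$. The update $T_i$ draws independent counts $s_\phi\sim\text{Poisson}(\lambda M_\phi/L+\phi(x))$ for $\phi\in A[i]$. It then resamples $x_i$ from its conditional distribution given these counts, which is proportional to
$$\prod_{\phi\in A[i]}\Big(1+\frac{L\phi(x)}{\lambda M_\phi}\Big)^{s_\phi}.$$

The mixing time $t_{\rm mix}(P)$ is the least $t$ with $\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le1/4$. We write $\sigma(f)=1/(1+e^{-f})$ and $\operatorname{logit}=\sigma^{-1}$. Relative entropy is denoted by $\mathrm{KL}$, or by $\mathrm{kl}$ for Bernoulli laws.

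## 2 Poisson-Gibbs on Ising Models

When $\varepsilon$ is small, the two samplers are very close. Every transition probability of $T$ is within a factor $e^{\pm\varepsilon}$ of that of $G$ (Lemma 1). Their mixing times can nevertheless be far apart.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\delta>0$. For every sufficiently large constant $L$, and then every sufficiently large constant $d$, there are Ising models with $n\to\infty$ variables, maximum graph degree $3d$ and local maximum energy $L$ with the following property. Plain Gibbs sampling mixes in time polynomial in $n$, and Poisson-Gibbs with $\lambda=L^2/\varepsilon$ satisfies*
$$t_{\rm mix}(T)\ge n^{1-\delta}\cdot t_{\rm mix}(G).$$

Since $H=O(n)$ here, the exponent $1$ is optimal. We may take $d\gg\lambda$, which is the regime in which minibatching saves work per iteration.

The model is a line of $m$ stages. Stage $j$ has three blocks of $b=\Theta(\log m)$ variables, whose fractions of ones are $u_j,z_j,v_j$. For a large constant $K$, the mean-field form of the energy is
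$$U=b\sum_{j=1}^m\Big[Kz_j(u_j-a)+K^{3/4}v_j(z_j-z_*)+h_ju_j\Big],\qquad h_j=-3-v_{j-1}-\beta(1-z_{j-1}),\tag{1}$$
with $z_0=v_0=1$. The actual model joins interacting blocks by expanders.

The stages behave like dominoes. When $u_j$ passes the threshold $a$, the blocks $u_j$ and $z_j$ drive each other to $1$, and the stage *fires*. The rise of $z_j$ lifts the strong negative field on $u_{j+1}$. A little later $v_j$ rises and restores part of it. Thus $u_{j+1}$ receives a pulse of fixed length.

Minibatch noise hardly affects a variable in a strong field, so the pulse is the same for both samplers. It does slow a variable in a moderate field, so $u_{j+1}$ responds less under Poisson-Gibbs. We place $a$ between the two responses. Under plain Gibbs, each stage fires the next one promptly. Under Poisson-Gibbs, each stage misses its pulse and must wait for a rare fluctuation.

Plain Gibbs can also be started with many stages that have missed their pulses. Those stages wait *simultaneously*, whereas under Poisson-Gibbs they wait *one after another*. This gives a ratio of about $m$. The principle that a perturbation can steer a chain into traps is due to Ding and Peres [8]. Our task is to realize it with bounded pairwise interactions and to control every initial state.

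**Application to Update Rates.** The proof uses only a few properties of the Poisson-Gibbs update. They also hold if the $u$-variables are simply selected less often.

**Theorem 2.** *Let $r_0\in[1/3,1)$ and $\delta>0$. There are Ising models with $n\to\infty$ variables, bounded degree, and bounded couplings and fields, with the following property. Let $G'$ be the Gibbs sampler that selects a designated third of the variables with relative weight $r_0$ and the others with weight $1$. Then*
$$t_{\rm mix}(G')\ge n^{1-\delta}\cdot t_{\rm mix}(G).$$

This answers Question 2 of [8] in the negative, even for rates that are arbitrarily close to uniform.

## 3 Poisson-Gibbs with Larger Minibatches

Theorem 1 shows that no constant multiple of $L^2$ is a safe minibatch size. One can respond by letting $\lambda$ grow with the model, or by updating the selected variable $k$ times with fresh minibatches. To treat both, let $T^{(k)}=\frac1n\sum_iT_i^k$, so that $T^{(1)}=T$.

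**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $n$ be even, $L\ge8\log n$, $\lambda\ge L^2$ and $k\ge1$, and suppose that $R=(\varepsilon/10)^{2k}n\ge C$. Then some factor graph with $n$ binary variables, local maximum energy $L$ and $H\le n$ satisfies*
$$t_{\rm mix}(T^{(k)})\ge cR\cdot t_{\rm mix}(G).$$

In this example, minibatching makes half of the variables relax slightly more slowly than the others. From a suitable start, the mismatch pushes the total magnetization away from equilibrium, much as in the Kovacs effect in glasses [12]. One global factor then turns this push into many visits to a sticky set. A short entropy argument shows that the example is extremal.

**Theorem 4.** *Let $\lambda\ge L^2$ and $\vartheta=\min(1-e^{-\varepsilon},3\varepsilon^2)$. On every factor graph,*
$$t_{\rm mix}(T^{(k)})\le2\lceil96\,\vartheta^kH\rceil\cdot t_{\rm mix}(G).$$

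For $k=1$, the worst-case slowdown is therefore $\Theta(1+L^4H/\lambda^2)$. It stays bounded exactly when $\lambda=\Omega(L^2\sqrt H)$, at a cost of order $DL^2\sqrt H$ per iteration. Repetition is much cheaper. With $\lambda=L^2$, taking $k=\Theta(\log H)$ is necessary and sufficient in the worst case, and costs $O(DL^2\log H)$ per iteration.

## 4 Conclusion

A minibatch size that preserves the spectral gap of Gibbs sampling can increase its mixing time by a factor nearly linear in the number of variables. An arbitrarily small fixed change in the update rates can do the same. Repeating each minibatched update logarithmically many times prevents this on every model.

Our examples are worst-case constructions with large constants, and we make no claim about typical models. Theorem 3 uses a global factor and $L\ge8\log n$. The sharp dependence on a growing $\lambda$ for Ising models with fixed $L$ remains open.

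## References

[1] R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. NeurIPS, 2019.

[2] C. De Sa, V. Chen and W. Wong. Minibatch Gibbs sampling on large graphical models. ICML, 2018.

[3] R. Zhang, A. F. Cooper and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. NeurIPS, 2020.

[4] W. Yuan and G. Wang. Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.

[5] Q. Qin, N. Ju and G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

[6] F. Ascolani, G. O. Roberts and G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

[7] F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[8] J. Ding and Y. Peres. Sensitivity of mixing times. arXiv:1304.0244.

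[9] J. Hermon and Y. Peres. On sensitivity of mixing times and cutoff. arXiv:1610.04357.

[10] J. Hermon and G. Kozma. Sensitivity of mixing times of Cayley graphs. arXiv:2008.07517.

[11] J. A. Montañà-López, B. Roos, S. Stengele, Á. Capel and R. Trivedi. Is rapid mixing stable? arXiv:2609.36016.

[12] A. J. Kovacs. Transition vitreuse dans les polymères amorphes. *Adv. Polym. Sci.* 3, 1963.

[13] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[14] N. Berger, C. Kenyon, E. Mossel and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields* 131, 2005.

[15] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

---

# Supplementary Material

## A The Single-Variable Update

**Lemma 1.** *The kernel $T_i$ is reversible and positive semidefinite, and $e^{-\varepsilon}G_i\le T_i\le e^{\varepsilon}G_i$ entrywise.*

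*Proof.* Fix the other variables and let $\nu$ be the conditional law of $x_i$. Let $P_v$ be the law of the counts when $x_i=v$, and put $\bar P=\sum_u\nu(u)P_u$. Then
$$\frac{T_i(v,v')}{\nu(v')}=\sum_s\frac{P_v(s)P_{v'}(s)}{\bar P(s)}.$$
The right side is a Gram matrix, which gives the first two claims. Summing the Poisson series shows that, for any three values $u,v,v'$,
$$\sum_s\frac{P_v(s)P_{v'}(s)}{P_u(s)}=\exp\sum_{\phi\in A[i]}\frac{(\phi(v)-\phi(u))(\phi(v')-\phi(u))}{\lambda M_\phi/L+\phi(u)}\le e^\varepsilon.$$
The upper bound follows from $1/\bar P\le\sum_u\nu(u)/P_u$. The lower bound follows from $\mathbf E_{P_v}[P_{v'}/\bar P]\ge1/\mathbf E_{P_v}[\bar P/P_{v'}]$. ∎

For a binary variable, with the others fixed, it follows that
$$T_i=G_i+\eta(I-G_i)\quad\text{for some }0\le\eta\le1-e^{-\varepsilon}.\tag{2}$$

## B Proofs of Theorems 1 and 2

### B.1 The model and the chains

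For fixed $d\ge3$ and large even $b$, there is a $d$-regular graph on $b$ vertices whose adjacency matrix $E$ has all nontrivial eigenvalues at most $2\sqrt d$ in absolute value [13]. In (1), replace each product $b\,yy'$ of two block densities by $x^\top Ex'/d$, where $x,x'\in\{0,1\}^b$ are the two blocks. Set $z_*=1-e^{-6}/\beta$. This defines an Ising model with $n=3mb$ and maximum degree $3d$.

The *local field* of a variable is the change in $U$ when it goes from $0$ to $1$. The *force* on a block is the average of its local fields. With $u_{m+1}=0$, the forces are
$$f_{u_j}=Kz_j+h_j,\qquad f_{z_j}=K(u_j-a)+K^{3/4}v_j+\beta u_{j+1},\qquad f_{v_j}=K^{3/4}(z_j-z_*)-u_{j+1}.$$

We consider chains in which a selected variable flips with probability $p(f)=r(f)\sigma(f)$, where $f$ is the resulting change in $U$. The function $r$ is continuous and even. It may depend on $K$ and on the type of block (with the end stages counted separately), but not on $d$ or $m$. We use three properties.

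- **(P1)** $1/3\le r\le1$.
- **(P2)** On the $z$- and $v$-blocks, $1-p(f)\le3e^{-f}$.
- **(P3)** On the $u$-blocks, $r\to r_\infty$ locally uniformly as $K\to\infty$. The limit is continuous, is less than $1$ everywhere, and does not depend on $a$ or $\beta$.

Plain Gibbs has $r\equiv1$ and satisfies (P1) and (P2). Call a chain *slow* if it satisfies all three. We work in continuous time, selecting each variable at rate $1$. The chain $G'$ is then slow, with $r\equiv r_0$ on the $u$-blocks and $r\equiv1$ elsewhere.

**Lemma 2.** *Poisson-Gibbs with $\lambda=L^2/\varepsilon$ is slow, and $L=K-3$ for large $K$.*

*Proof.* Write $x_ix_k=\frac12(\mathbf 1\{x_i=x_k\}+x_i+x_k-1)$ and let $L_i=\sum_{\phi\in A[i]}M_\phi$. Then $L_i=K-3$ on $u_j$ for $j\ge2$, and $L_i=K-4$ on $u_1$. It is $(1-a)K+O(K^{3/4})$ on the $z$-blocks and $O(K^{3/4})$ on the $v$-blocks.

A flip of $x_i$ toggles every factor in $A[i]$ between $0$ and $M_\phi$. The factors now at $0$ have total range $(L_i+f)/2$, and the others have total range $(L_i-f)/2$. Hence
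$$p(f)=\mathbf E\,\sigma\big((N_0-N_1)\log(1+\varepsilon/L)\big),$$
where $N_0,N_1$ are independent Poisson variables with means $\frac L\varepsilon\cdot\frac{L_i+f}2$ and $(\frac L\varepsilon+1)\frac{L_i-f}2$.

This function is continuous on $|f|\le L_i$. Apply Lemma 1 and (2) to one variable with two factors of these ranges. They show that $r$ is even and satisfies (P1) and (P2).

On the $u$-blocks, the central limit theorem gives $p(f)\to\mathbf E\sigma(f+Z)$ locally uniformly, where $Z\sim N(-\varepsilon/2,\varepsilon)$. Since $\mathbf Ee^Z=1$ and $\sigma(f+Z)$ is strictly concave in $e^Z$, the limit is less than $\sigma(f)$. ∎

In every configuration, the local fields in a block deviate from its force by $O(K^2/d)$ in mean square. By uniform continuity of $p$, a block with density $y$ and force $f$ jumps by $\pm1/b$ at rates
$$\text{up}=b[(1-y)p(f)\pm\kappa],\qquad\text{down}=b[y\,p(-f)\pm\kappa],\tag{3}$$
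where the error bound $\kappa$ tends to $0$ as $d\to\infty$ with $K$ fixed. Up to an error $2\kappa$, its drift is that of
$$\dot y=r(f)(\sigma(f)-y).\tag{4}$$

### B.2 The pulse and the constants

Define the ideal pulse
$$h(\tau)=-3-e^{-\tau}-(1-e^{6-\tau})_+.$$
It increases until $\tau=6$ and then decreases to $-4$. Let $y_G$ and $y_T$ be the bounded solutions of (4) on $\mathbb R$ with $f=h(\tau)$, for $r\equiv1$ and $r=r_\infty$ respectively. Each is a weighted average of the past values of $\sigma(h)$.

The function $\sigma(h)-y_T$ is positive up to time $6$. If it later reaches zero, it is negative from then on. Moreover,
$$y_T(6)\ge(1-e^{-1})\sigma(-3.05)>\sigma(-4)=y_T(\infty).$$
So it does reach zero, at a time $\tau_*$ where $y_T$ is maximal. Before $\tau_*$,
$$(y_G-y_T)'=-(y_G-y_T)+(1-r_\infty(h))(\sigma(h)-y_T),$$
and the last term is positive. Hence $y_G(\tau_*)>y_T(\tau_*)$. Define $a$, $\zeta$ and $\Gamma$ by
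$$y_T(\tau_*)=a-2\zeta,\qquad y_G(\tau_*)=a+2\zeta,\qquad\Gamma=\mathrm{kl}(a\,\|\,\sigma(-4)).$$
Both $a\pm2\zeta$ lie in $(\sigma(-4),\sigma(-3))$. Thus $4\zeta<a<1/20$ and $0<\Gamma<1$. Put $\tau_0=-\log(\beta/2)$.

**Lemma 3.** *Fix $C_0$. Let $y$ solve (4) for a $u$-block from time $\tau_0$, with*
$$|f(\tau)-h(\tau)|\le C_0e^{-(\tau-\tau_0)/3}+e_1.$$
*Let $y_\circ$ be $y_G$ for plain Gibbs and $y_T$ for a slow chain. If $\beta$ is large, $e_1$ is small and $K$ is large, then*
$$|y(\tau)-y_\circ(\tau)|\le y(\tau_0)e^{-(\tau-\tau_0)/3}+\zeta/4.$$

*Proof.* We have $(y-y_\circ)'=-r(f)(y-y_\circ)+e(\tau)$, where $e(\tau)$ is the difference of the two drifts evaluated at $y_\circ$. For $\tau$ below a sufficiently negative constant, $y_\circ$, $\sigma(h)$ and $\sigma(f)$ are all small, so $e$ is small. Above that constant, $h$ is bounded and $f-h$ is small, so $e$ is small by continuity and (P3). Now integrate, using $r\ge1/3$ and the fact that $y_\circ(\tau_0)\to0$ as $\beta\to\infty$. ∎

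The remaining constants are chosen in the following order, each depending on the earlier ones:
$$\beta\text{ large},\quad\rho\text{ small},\quad\Lambda\text{ large},\quad\alpha\text{ small},\quad K\text{ large},\quad d\text{ large}.$$
Then $m\to\infty$ with $b=2\lceil\Lambda\log m\rceil$. Below, $C$ denotes absolute constants. Put $\omega=K^{-2/3}$ and $t_*=e^{2\Gamma b}$. We follow the chains only up to time $t_*$.

An event is *negligible* if its probability is $o(1/m)$, uniformly in the initial state. We take $\Lambda$ large enough that $m\le e^{\Gamma b/12}$. A force is *strong* if it is at least $K^{0.7}$.

### B.3 Three estimates for one block

Each estimate may be started at a stopping time, and applies until its hypothesis first fails.

**(E1) Fluid approximation.** *Suppose $6\kappa\le\rho'$. For a duration $t_0$, the density stays within $3\rho'$ of the solution of (4) driven by the actual force, except with probability $2e^{-cb}$. Here $c>0$ depends only on $\rho'$ and $t_0$.*

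The jumps have size $1/b$ and total rate at most $b$. The exponential martingale inequality therefore keeps the martingale part $M$ within $\rho'$, with the stated probability. If $\bar y$ solves (4), then $e=y-M-\bar y$ satisfies $\dot e=-r(f)(e+M)\pm2\kappa$. Hence $|e|\le\rho'+6\kappa$.

We choose $\Lambda$ so that failure is negligible for $\rho'=\rho$ and $t_0=\tau_*-\tau_0+1$. This choice does not depend on $\alpha$, $K$ or $d$. For any other fixed tolerance and duration, the failure probability is still $o(1)$.

**(E2) Hitting time.** *Suppose that, while $y<\ell$, we have $\mathrm{up}\ge1$ and $\mathrm{down}/\mathrm{up}\le e^{g(y)}$, with $g\ge0$ continuous. Then the expected time to reach $\ell$ is at most $b^2\exp(b\int_0^\ell g+o(b))$. If $g=0$, it is at most $b^2$.*

Indeed, consider the function of $k=by$ whose increment from $k$ to $k+1$ is $(k+1)\exp\sum_{i\le k}g(i/b)$. Its drift is at least $1$.

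**(E3) No backsliding.** *Outside a negligible event, no block falls across a subinterval of $[0,1-\omega/4]$ of length $\omega/4$ while its force remains strong.*

In this range, (3) gives $\mathrm{down}/\mathrm{up}\le q:=\exp(-K^{0.7}/2)$, so $q^{by}$ is a supermartingale. A fall beginning at a given jump has probability at most $q^{\omega b/4-2}$. The expected total number of jumps is at most $nt_*$. Since $K^{0.7}\omega\to\infty$, a union bound suffices.

### B.4 How a stage fires

Call stage $j$ *live* if $u_j\ge a+\alpha/2$ and $z_j\ge\alpha/2$. Call it *finished* if all three of its densities are at least $1-\omega$. Let $\theta_j$ be the first time that $z_j\ge1/2$. The following facts hold for both plain Gibbs and slow chains, outside negligible events unless stated otherwise.

**(F1)** *Once a stage is live, the forces on $u_j$ and $z_j$ remain strong. The stage is finished within time $b^4$ and remains finished.*

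Both forces are strong while $u_j\ge a+\alpha/4$ and $z_j\ge\alpha/4$. By (E3), neither inequality can be the first to fail. By (E2) and Markov's inequality, repeated $b$ times, each of the two densities reaches $1-\omega/4$ within time $2b^3$, except with probability $2^{-b}$. By (E3) it then stays above $1-\omega$. The force on $v_j$ is now strong, and the same argument applies to it.

**(F2)** *If $z_j\ge1/10$, the stage is live half a time unit later. If $z_j(0)<1/10$, it becomes live before $\theta_j$.*

By (E1), $z_j\ge1/20$ throughout this half unit. So the force on $u_j$ is strong, and $u_j$ ends above $1/10$, because $1-e^{-1/6}>0.15$. If $z_j$ has just reached $1/10$, it stays below $1/2$ during this time, because $1-0.9e^{-1/2}<0.46$.

**(F3)** *If $u_j\ge a+\xi$ with $\xi\in\{\alpha,\zeta\}$, the stage is live a time $\xi$ later. Failure is negligible for $\xi=\zeta$, and has probability $o(1)$ for $\xi=\alpha$.*

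Since $\dot y\ge-y$ in (4), estimate (E1) keeps $u_j\ge a+\xi/2$ for this duration. So the force on $z_j$ is strong, and $z_j$ ends above $\xi/2$.

**(F4)** *Suppose $z_j(0)<1/10$, and put $\tau=\tau_0+t-\theta_j$. On any interval starting at $\theta_j$ on which (E1) holds for $z_j$ and $v_j$ with tolerance $\rho'$,*
$$|h_{j+1}-h(\tau)|\le e^{-(\tau-\tau_0)}+e_1,\qquad v_j\ge(1-e^{6-\tau})_+-e_1,$$
*where $e_1\to0$ as $\rho'\to0$ and $K,b\to\infty$.*

By (F1) and (F2), the force on $z_j$ is strong from $\theta_j$ on. By (P2), $\beta(1-z_j)=e^{-\tau}$ up to a vanishing error. Thus $z_j$ crosses $z_*$ at $\tau=6$. Outside a vanishing interval around that time, the force on $v_j$ is below $-K^{0.7}$ beforehand and strong afterwards. Hence, up to a vanishing error,
$$v_j=v_j(\theta_j)e^{-(\tau-\tau_0)}+(1-e^{6-\tau})_+.$$

### B.5 Upper bound for plain Gibbs

Fix any initial state. There are two kinds of stage.

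*Stages with $j\ge2$ and $z_{j-1}(0)<1/10$.* For $r\equiv1$, equation (4) is monotone in $f$, so dropping the term $Kz_j\ge0$ from the force gives a lower bound on $u_j$. By (F4), Lemma 3 and (E1) with tolerance $\rho$, we have $u_j\ge a+\zeta$ at time $\theta_{j-1}+\tau_*-\tau_0$. By (F1) and (F3), stage $j$ becomes live at most $2b^4$ after stage $j-1$ does.

*All other stages.* By (F1) and (F2), $h_j\ge-4-\beta\omega$ from time $b^4+1$ on. So (E2) applies to $u_j$, with $\ell=a+\alpha$ and $g(y)=(\operatorname{logit}y+4+\alpha)_+$. We have
$$\int_0^{a+\alpha}g=\mathrm{kl}(a+\alpha\,\|\,\sigma(-4-\alpha))\le\Gamma+C\alpha.$$
By (F3), each period of length $e^{(\Gamma+C\alpha)b}$ makes the stage live with conditional probability at least $1/2$. Repeat this $b$ times and increase $C$. The stage is then live by time $e^{(\Gamma+C\alpha)b}$, outside a negligible event.

Let $\mathcal F$ be the set of states in which every stage is finished. Since $mb^4=o(e^{\Gamma b})$, a union bound over the stages shows that, with probability $1-o(1)$, the chain stays in $\mathcal F$ throughout $[t_1,t_*]$, where
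$$t_1=2e^{(\Gamma+C\alpha)b}.$$
The discrete-time chain therefore stays in $\mathcal F$ between steps $2nt_1$ and $4nt_1$ with probability $1-o(1)$. Starting from $\pi$ shows that $\pi(\mathcal F)=1-o(1)$.

It remains to show that the Gibbs sampler for $\pi(\cdot\mid\mathcal F)$ mixes within $nt_1$ steps, since it agrees with $G$ until $G$ leaves $\mathcal F$. We use canonical paths with a complementary configuration, as in the cut-width bound of [14].

To go from $x\in\mathcal F$ to $x'\in\mathcal F$, process the blocks in the order $u_1,z_1,v_1,u_2,\dots$. Within a block, make the required $0\to1$ flips first and the $1\to0$ flips second. This path stays in $\mathcal F$.

For a path edge leaving the state $\xi$, put $\xi'=x+x'-\xi$. The edge and $\xi'$ determine $x$ and $x'$ outside the current block. Inside it, they determine the at most $2\omega b$ positions where $x$ and $x'$ differ, and the values elsewhere. So at most $4^{\omega b}$ pairs share an edge and a value of $\xi'$.

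Expand $U$ in the variables $1-x_i$. In $U(x)+U(x')-U(\xi)-U(\xi')$, the constant and linear terms cancel. So do the quadratic terms, except for at most five pairs of blocks that include or straddle the current block. All four configurations have at most $2\omega b$ zeros in each block. By the eigenvalue bound on $E$, each remaining term is at most $Kb(4\omega^2+4\omega/\sqrt d)$ in absolute value. Since $K\omega^2\to0$,
$$4^{\omega b}\pi(x)\pi(x')\le e^{\alpha b}\pi(\xi)\pi(\xi').$$

Paths have length at most $n$, and each flip has probability at least $\sigma(-L)/n$. Summing over $\xi'$, the path method [15, Chapter 13] bounds the inverse spectral gap by $O(n^2e^{\alpha b})$. The spectrum is nonnegative and $H=O(n)$. So the restricted chain is within $o(1)$ of equilibrium after $n^4e^{\alpha b}\le nt_1$ steps. Hence
$$t_{\rm mix}(G)\le4nt_1,\tag{5}$$
which is polynomial in $n$.

### B.6 Lower bound for slow chains

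Fluctuations of $z_j$ of order $1/K$ change the force on $u_j$ by a constant. To obtain the same exponent $\Gamma$ as in (5), we must treat these two blocks together.

Fix $B$, not depending on $K$, with $\sigma(-B)<a-2\alpha$. Dropping the index $j$, define
$$I(y)=\mathrm{kl}(y\,\|\,\sigma(-B)),\qquad\bar u=\max\{u,\sigma(Kz-B)\},\qquad W=I(\bar u)+Kz(a-\alpha-\bar u).$$

**Lemma 4.** *Start with $\bar u<a-2\alpha$ and $W=W_0<\ell\le I(a-2\alpha)$. The probability that $W$ reaches $\ell$ within time $t$, while $h_j\le-B$ throughout, is at most*
$$\big(e^{(1-\alpha)bW_0}+O(bt)\,e^{2\alpha b}\big)e^{-(1-\alpha)b\ell}.$$
*Until $W$ reaches $\ell$, we have $\bar u<a-2\alpha$.*

*Proof.* The last claim holds because $\bar u$ makes jumps of size $o(1)$, and $W\ge I(\bar u)$ whenever $\bar u\le a-\alpha$.

Put $g=(\operatorname{logit}u-Kz+B)_+$. On $\{\bar u\le a\}$, the function $W$ is continuously differentiable, with
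$$\partial_uW=g,\qquad\partial_zW=P:=K(a-\alpha-\bar u).$$
By (3), the drift of $e^{(1-\alpha)bW}$ is $be^{(1-\alpha)bW}(Q_u+Q_z+e_2)$, where $e_2\to0$ as $\kappa\to0$ and $b\to\infty$, and
$$Q_u=(1-u)p(f_u)(e^{(1-\alpha)g}-1)+u\,p(-f_u)(e^{-(1-\alpha)g}-1).$$
The term $Q_z$ is the same expression with $z,f_z,P$ in place of $u,f_u,g$.

Suppose $\bar u<a-2\alpha$. Since $p(f)=e^fp(-f)$ and $f_u\le Kz-B<0$,
$$Q_u\le-\tfrac u6\,(1-e^{-(1-\alpha)g})(1-e^{-\alpha g})\le0.$$
If $g\ge\alpha$, then $u\ge\sigma(-B)$, so $Q_u$ is below a negative constant independent of $K$. Also $f_z\le-P$ and $P\ge K\alpha$, which gives
$$Q_z\le e^{-\alpha^2K}-z/4.$$
For large $K$, and then large $d$ and $b$, the drift is therefore negative if $g\ge\alpha$ or $Kz\ge\alpha$.

In the remaining case, $\operatorname{logit}\bar u\le-B+2\alpha$. Then $W\le2\alpha$ and the drift is at most $O(b)e^{2\alpha b}$. Optional stopping and Markov's inequality finish the proof. ∎

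Start the slow chain with all variables equal to $0$. We follow a stage $j\ge2$ through three periods.

*Before the pulse.* Choose $B_0$ with $\sigma(-B_0)<a/2$ and $\mathrm{kl}(a/2\,\|\,\sigma(-B_0))>4\Gamma$, and take $\beta\ge2B_0$. Before $\theta_{j-1}$ we have $h_j\le-B_0$. Apply Lemma 4 with $B=B_0$, $W_0=0$, $\ell=4\Gamma$ and $t=t_*$. Outside a negligible event,
$$u_j\le a/2\quad\text{and}\quad Kz_j\le16\Gamma/a\qquad\text{until }\theta_{j-1}.$$
In particular, with probability $1-o(1)$, the stages fire in order.

*During the pulse.* Put $\tau=\tau_0+t-\theta_{j-1}$. Use (E1) with tolerance $K^{-2}$, up to a large time $\tau_1$ that depends on $\alpha$ but not on $K$. This fails with probability $o(1)$. As long as $u_j\le a-\zeta$, the force on $z_j$ is below $-K^{0.7}$, so
$$Kz_j\le(16\Gamma/a)e^{-(\tau-\tau_0)/3}+O(1/K).$$
Together with (F4), this verifies the hypothesis of Lemma 3, with $C_0=1+16\Gamma/a$. Hence
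$$u_j\le y_T(\tau)+\tfrac a2e^{-(\tau-\tau_0)/3}+\zeta/4+3K^{-2}.$$
For large $\beta$, the first term is arbitrarily small when $\tau\le\tau_0/2$, and the second is arbitrarily small when $\tau\ge\tau_0/2$. Each is always at most $a-2\zeta$. So the bound is at most $a-3\zeta/2$, and the condition $u_j\le a-\zeta$ persists up to $\tau_1$. At that time $Kz_j\le\alpha$ and $v_{j-1}\ge1-\alpha/2$.

*After the pulse.* By (E3), the force on $v_{j-1}$ remains strong and $v_{j-1}\ge1-\alpha$ from now on. Thus $h_j\le-4+\alpha$. Apply Lemma 4 with
$$B=4-\alpha,\qquad W_0\le I(a-\zeta)+\alpha,\qquad\ell=I(a-2\alpha)\ge\Gamma-C\alpha.$$
For small $\alpha$, the difference $\ell-W_0$ is at least a positive constant. So, with probability $1-o(1)$, we have $\bar u<a-2\alpha$ for a further time
$$t_2=e^{(\Gamma-C\alpha)b},$$
after increasing $C$. During this time $Kz_j\le4$, so the stage does not fire.

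We have shown that, uniformly in $j$,
$$\mathbf P(\theta_{j-1}\le t_*/2,\ \theta_j<\theta_{j-1}+t_2)=o(1).$$
By Markov's inequality, with probability $1-o(1)$ this event occurs for at most $m/3$ indices. The stages fire in order and $mt_2\le t_*$. Hence $\theta_m\ge mt_2/2$ with probability $1-o(1)$.

On the other hand, $\pi(z_m\ge1/2)\ge\pi(\mathcal F)=1-o(1)$. Both $T$ and $G'$ take discrete steps at a total rate of at least $7n/9$. So their mixing times are at least $nmt_2/4$. By (5), the ratio to $t_{\rm mix}(G)$ is at least $me^{-C\alpha b}/32$.

Finally, $\Lambda$ was fixed before $\alpha$, so we can choose $\alpha$ with $e^{C\alpha b}\le m^{\delta/2}$. Since $n=O(m\log m)$, the ratio is at least $n^{1-\delta}$ for large $m$. This proves Theorems 1 and 2. ∎

## C Proof of Theorem 3

**The model.** Split the variables into two halves, containing $S_1$ and $S_2$ ones. Put
$$S=S_1+S_2,\qquad Y=S_1+n/2-S_2,\qquad M=2\log n,\qquad J=L/2-M\ge L/4.$$
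Give each variable of the first half the two factors $Jx_i$ and $J(1-x_i)$. These do not affect $\pi$.

Let $\eta_0$ be the coefficient in (2) when only these two factors vary with $x_i$. Let $\chi=2x_i-1$ be uniform, and let $X$ be the difference of the two counts. By Cauchy–Schwarz,
$$\eta_0=\mathbf E\big[\mathbf E[\chi\mid s]^2\big]\ge\frac{(\mathbf E\chi X)^2}{\mathbf EX^2}=\frac{J^2}{J^2+J+2\lambda J/L}\ge\frac\varepsilon{10}.$$
Set
$$\eta=\eta_0^k,\qquad\ell=\lfloor\eta n/16\rfloor,\qquad\xi=\ell/n,\qquad w=n/2+\ell,\qquad y_0=\lceil3n/4\rceil.$$
Then $\xi^2n\ge R/1024$ is large. Add one more factor,
$$V(x)=\begin{cases}2M&\text{if }Y\ge y_0\text{ and }S=w,\\0&\text{if }Y\ge y_0\text{ and }S>w,\\M&\text{otherwise.}\end{cases}$$
The local maximum energy is $L$, and $H\le n\log2+2M\le n$. A *move* is a step that changes the state. Drifts below are per move.

**Plain Gibbs.** Let $\tau$ be the first time that $Y\le y_0$. Before $\tau$, flip probabilities depend only on $S$ and on the direction of the flip. Given that direction, the drift of $Y$ is $-(S_1-S_2)/S$ or $-(S_1-S_2)/(n-S)$. Both are at most $-1/4$. So the expected number of moves before $\tau$ is at most $n$.

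Let $g(S)=e^{\xi(S-w+1)}$ for $S<w$, and $g(S)=1+\xi/4$ for $S\ge w$. Its drift before $\tau$ is bounded as follows.

- For $S=n/2+z\le w-2$, the drift is
$$g(S)\Big(\cosh\xi-1-\frac{2z}n\sinh\xi\Big)\le\frac{2\sinh\xi}n\,(\ell/4-z)_+\,e^{-\xi(\ell/4-z)}\le\frac1n.$$
- For $S=w-1$, a move goes up with probability at most $2/3$. The drift is at most $\xi/6-(1-e^{-\xi})/3\le0$.
- For $S=w$, the drift is at most $-\xi/8$. For $S>w$, it is $0$.

Since $0\le g\le2$, the expected number of moves from level $w$ before $\tau$ is at most $24/\xi$. Each takes at most $4n^2$ steps on average, and any other move takes at most $2$. Hence $\mathbf E\tau=O(n^2/\xi)$.

When $Y\in\{y_0-1,y_0\}$, a flip that lowers $Y$ is accepted at least half as often as any flip that raises it. So each move lowers $Y$ with probability at least $1/2$. With probability bounded below, the chain thus reaches $Y\le y_0-2$ within $O(n^2/\xi)$ steps.

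From there it agrees with the Gibbs sampler for the uniform distribution until $Y=y_0-1$. A move of that sampler lowers $Y$ with probability at least $0.7$ whenever $Y\ge0.7n$. By the gambler's ruin estimate, it avoids $y_0-1$ for $n^4$ steps with probability at least $1/2$. From $Y\le0.7n$, this probability is $1-o(1)$.

Consequently, there is a fixed $N_0=O(n^2/\xi)$ such that two independent copies, from any initial states, both have $Y\le0.7n$ at step $N_0$ with probability bounded below. Identical updates then couple them within $2n\log n$ steps with probability $1-o(1)$. Repeating this gives
$$t_{\rm mix}(G)=O(n^2/\xi).$$

**Poisson-Gibbs.** Start from $S_1=n/2$ and $S_2=\ell$. During the first $N=\lfloor n/8\rfloor$ moves we have $Y>y_0$ and $S_1\ge3n/8$. By (2), every flip probability is between $1/e$ and $1$ times its value under $G$. So a move from level $w$ goes up with probability at most $6/n^2$, and $S\le w$ throughout with probability $1-o(1)$.

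Now let $g(S)=w-S$ for $S<w$, and $g(S)=-8$ for $S\ge w$.

- For $S\le w-2$, variables in the two halves flip with relative weights $1-\eta$ and $1$. The upward weight minus the downward weight is
$$n-2S+\eta(2S_1-n/2)\ge-2\ell+\eta n/4\ge2\ell.$$
The total weight is at most $n$, so the drift of $g$ is at most $-2\xi$.
- For $S=w-1$, the upward flip probabilities sum to at least $7n/(32e)$, and the downward ones to at most $9n/32$. A move goes up with probability at least $1/5$, so the drift is at most $-1$.
- For $S\ge w$, the drift is at most $9$.

Let $N_w$ count the moves, among the first $N$, made from $S\ge w$. The function $g$ starts at its minimum and has bounded increments. Chebyshev's inequality for its martingale part gives, with probability at least $0.9$,
$$0\le9N_w-2\xi(N-N_w)+O(\sqrt n).$$
Since $\xi^2n$ is large, this implies $N_w=\Omega(\xi n)$.

Given the sequence of moves, the holding times at level $w$ are independent geometric variables with success probability at most $n^{-2}$. So, with probability at least $0.8$, we have $Y\ge y_0$ for $\Omega(\xi n^3)$ steps. But $\pi(Y\ge y_0)\le n^4e^{-n/8}$ by Hoeffding's inequality. Hence $t_{\rm mix}(T^{(k)})=\Omega(\xi n^3)$, and the ratio of mixing times is $\Omega(\xi^2n)=\Omega(R)$. ∎

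When $R$ is bounded, the uniform distribution written with cancelling unary factors gives a ratio $\Theta(1)$, since both chains mix in $\Theta(n\log n)$ steps. This accounts for the constant term in Table 1.

## D Proof of Theorem 4

With the other variables fixed, let $\nu$ be the conditional law of $x_i$. We first show that, for every law $\mu$ of $x_i$,
$$\mathrm{KL}(\mu T_i\|\nu)\le\vartheta\,\mathrm{KL}(\mu\|\nu).$$
By Lemma 1, $T_i=e^{-\varepsilon}G_i+(1-e^{-\varepsilon})Q$ for a $\nu$-invariant kernel $Q$. Convexity gives the factor $1-e^{-\varepsilon}$. Lemma 1 also gives $|\mu T_i/\nu-1|\le2\sinh(\varepsilon)\|\mu-\nu\|_{\rm TV}$ pointwise. Bounding $\mathrm{KL}$ by $\chi^2$ and applying Pinsker's inequality gives the factor $2\sinh^2\varepsilon\le3\varepsilon^2$.

Now let $\mu,\mu'$ be laws on the whole state space. We split relative entropy into marginal and conditional parts, as is standard for coordinate-wise samplers (see, e.g., [7]). Let $e_i$ and $e_i'$ be the conditional relative entropies of $x_i$ with respect to $\pi$, under $\mu$ and $\mu T_i^k$ respectively. Then $e_i'\le\vartheta^ke_i$. Since $\vartheta\le2/3$, this gives $e_i'\le3\vartheta^k(e_i-e_i')$. By the chain rule,
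$$\mathrm{KL}(\mu T_i^k\|\mu'G_i)\le\mathrm{KL}(\mu\|\mu')+e_i',\qquad\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu T_i^k\|\pi)=e_i-e_i'.$$
Average over $i$ and use joint convexity. It follows that
$$\mathrm{KL}(\mu\|\mu')+3\vartheta^k\,\mathrm{KL}(\mu\|\pi)\tag{6}$$
does not increase when $(\mu,\mu')$ is replaced by $(\mu T^{(k)},\mu'G)$.

Run $T^{(k)}$ from any state for $\lceil96\vartheta^kH\rceil$ periods, each of length $2t_{\rm mix}(G)$. Its relative entropy with respect to $\pi$ starts at most $H$. So in some period it drops by at most $1/(96\vartheta^k)$.

Start a copy of $G$ from the law of the chain at the beginning of that period. By (6) and Pinsker's inequality, the two laws end the period within total variation distance $1/8$. By submultiplicativity [15, Chapter 4], the law of the copy is then within $1/8$ of $\pi$. Thus $T^{(k)}$ is within $1/4$ of $\pi$ at that time, and at every later time. ∎
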